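# GRAPH EQUILIBRIUM MODELS WITH COUPLED CHANNELS NEED ONLY SUBPOLYNOMIALLY MANY LINEAR PROPAGATIONS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

A graph equilibrium model returns the minimizer of an energy that couples $d$-dimensional node features through a graph Laplacian and a weight matrix. Long-range models have a large condition number $\kappa$, and the standard first-order solvers then have iteration bounds of order $\sqrt\kappa$ or worse. We show that the equilibrium can be computed to accuracy $\varepsilon$ with
$$\exp\Big(O\big(\sqrt{\log\kappa\,\log(2d\Lambda)}\big)\Big)\log(2/\varepsilon)$$
personalized PageRank propagations, interleaved with computations at single nodes. Here $\Lambda$ is logarithmic in the problem parameters. At fixed width, the first factor drops to $\Lambda^{O(\log\log\kappa)}$. The graph is any undirected graph, the weight matrix may be singular, and the activation may be the proximal map of a convex function of the whole feature vector. With polynomially bounded parameters and width $n^{o(1)}$, all graph computation takes $n^{o(1)}$ parallel depth and almost linear work. The proof combines a two-scale cutting-plane method with a gluing theorem for partially feasible solutions.

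## 1 INTRODUCTION

Implicit and unfolded graph neural networks define their output as an equilibrium, so that information can travel beyond a fixed number of layers (Gu et al., 2020; Yang et al., 2021). Reaching the equilibrium takes many aggregations. The USP paper (Anonymous) treats this computation as the minimization of a denoising energy. It makes each aggregation cheaper by sampling edges, while keeping the same limit.

Sampling does not shorten the sequence of aggregations. The USP analysis assumes a condition number below two. In that regime proximal gradient descent converges in $O(\log(1/\varepsilon))$ steps, so the model effectively sees only that many hops. A long-range model needs a large condition number $\kappa$, and even accelerated proximal gradient descent then takes order $\sqrt\kappa$ steps.

Linear models avoid this difficulty. PPNP obtains its equilibrium from one personalized PageRank propagation (Klicpera et al., 2019). Such a propagation can be computed on sampled sparse graphs in polylogarithmic depth (Peng & Spielman, 2014). We therefore ask how many linear propagations the nonlinear equilibrium requires.

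The obstacle is the interaction between channels. With one scalar per node, the problem has an order structure that fast solvers can exploit. A weight matrix destroys this structure. Two nearly parallel constraints at adjacent nodes can fix a feature vector in a direction that neither constraint restricts much on its own. We show that subpolynomially many propagations suffice nevertheless.

**Our Contributions.**

- We reduce an equilibrium problem with condition number $\kappa$ to a small number of problems with condition number $\sqrt\kappa$. They live on the original graph and on its PageRank graph, so the reduction can be iterated.
- We prove a gluing theorem. If several low-energy feature fields are given, and each node's convex constraint holds in almost all of them, then one low-energy field satisfies every constraint.
- We deduce a solver for the full USP energy whose number of rounds is subpolynomial in $\kappa$, and quasi-polylogarithmic at fixed width. It converges linearly to the equilibrium of the full graph.

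## 2 RELATED WORKS

### 2.1 Graph Equilibrium Models

The energy studied here is Eqn (2) of the USP paper, without its norm restriction on the weights. That paper applies stochastic proximal gradient descent and the variance reduction of Xiao & Zhang (2014). Banihashem et al. (2026) maintain nonlinear graph fixed points under edge updates. Their channels do not interact, and their bounds are polynomial in the inverse contraction gap.

### 2.2 Solvers for Nonlinear Laplacian Problems

Accelerated proximal gradient descent takes $\tilde O(\sqrt\kappa)$ iterations. Douglas–Rachford splitting has the same bound even though it solves a linear system in every iteration (Giselsson & Boyd, 2017). For ReLU on $n$ nodes, interior point methods use $\tilde O(\sqrt{nd})$ linear solves (Nesterov & Nemirovskii, 1994).

Better bounds are known with one scalar per node. Chen, Peng & Wang (2021) solve nonnegative Laplacian quadratic programs in nearly linear sequential time. Vladu (2025) uses $\tilde O(n^{1/3})$ linear solves for symmetric M-matrices, and Liu, Sidford & Tu (2026) give near-optimal parallel algorithms for the related M-matrix scaling problem.

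A scalar solver can precondition the multi-channel problem when the activation acts coordinatewise and the weight matrix is well conditioned. We require neither condition. In that generality we know of no earlier subpolynomial bound on the number of linear solves or on the parallel depth.

### 2.3 Cutting Planes and Lipschitz Selections

Our barrier and Lemma 2 adapt the method of inscribed ellipsoids (Tarasov, Khachiyan & Erlikh, 1988). Raising the weights of violated constraints is an idea of Clarkson (1995). Dong et al. (2022) keep separate cutting-plane models for the terms of a sum, and bound the total number of oracle calls. Repeated approximation of a residual problem also appears in Chen, Peng & Wang (2021). Lemma 1 uses the classical ground-state identity for Dirichlet forms.

Our gluing theorem is a Lipschitz selection result. At fixed width it follows from the finiteness principle of Fefferman & Shvartsman (2018). For growing width we give a construction based on Tukey depth regions and Helly's theorem.

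## 3 GRAPH EQUILIBRIUM MODELS USING A TWO-SCALE SOLVER

### 3.1 Preliminaries and Settings

Consider an undirected graph with $n$ nodes, edge set $E$, nonnegative adjacency matrix $\mathbf A$ and positive degree matrix $\mathbf D$. Put $\tilde{\mathbf A}=\mathbf I-\mathbf D^{-1/2}\mathbf A\mathbf D^{-1/2}$. The equilibrium $\mathbf Z^*\in\mathbb R^{n\times d}$ minimizes
$$G(\mathbf Z)=\tfrac12\|\mathbf Z-\mathbf B\|_F^2+\tfrac12\operatorname{tr}\big((\mathbf Z\mathbf W)^\top\tilde{\mathbf A}(\mathbf Z\mathbf W)\big)+\sum_v f_v(z_v).\tag{1}$$
The matrix $\mathbf W\in\mathbb R^{d\times d}$ is arbitrary. Each $f_v:\mathbb R^d\to[0,\infty]$ is closed and convex, with $f_v(0)=0$. The indicator of the nonnegative orthant gives ReLU.

Let $P=\mathbf D^{-1}\mathbf A$ and $L=I-P$. Let $\pi$ be the probability vector proportional to the degrees, with smallest entry $\pi_*$. Set
$$\kappa=\max\{4,\,2\|\mathbf W\|_2^2\},\qquad \Lambda=\log(\kappa d/\pi_*).$$

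A **propagation** applies a PageRank matrix $R_\nu=\nu(L+\nu I)^{-1}$ to at most $d$ columns. In a **local step**, every node separately does $\operatorname{poly}(d,\Lambda)$ arithmetic and solves one of two problems:

- minimize $f_v$ plus a strongly convex quadratic, which for ReLU is nonnegative least squares in $d$ variables;
- solve an explicit linear, quadratic or inscribed-ellipsoid program of size $\operatorname{poly}(d,\Lambda)$.

We treat local steps as exact primitives, as is customary for proximal maps. In statements about fixed width, their size may have constants depending on $d$. A **round** is one propagation and one local step.

A *field* $x$ assigns a vector $x_v\in\mathbb R^d$ to each node. We write
$$\pi[u]=\sum_v\pi_vu_v,\qquad \langle x,y\rangle=\pi[x\cdot y],\qquad \|x\|_M^2=\langle x,Mx\rangle,$$
$$\mathcal E(x)=\langle x,Lx\rangle=\tfrac12\sum_{u,v}\pi_uP_{uv}|x_u-x_v|^2.$$
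Products and node functions act nodewise, so $h(x)_v=h_v(x_v)$.

### 3.2 Solve Graph Equilibrium Models via Affine Certificates

A change of variables turns (1) into a **standard problem**
$$F^*=\min_x F(x),\qquad F(x)=\tfrac12\|x\|_M^2+\pi[h(x)],\qquad M=L+\tau I,\tag{2}$$
with $\tau=1/\kappa$ and closed proper convex $h_v:\mathbb R^d\to[0,\infty]$. For the recursion we allow any $\tau\in(0,1]$ and any stochastic kernel $P$ reversible with respect to $\pi$. Always $\tau I\preceq M\preceq3I$.

A **certificate** is a family of affine functions $\ell_v\le h_v$. Its value $\operatorname{val}(\ell)$ is the minimum of (2) with $h$ replaced by $\ell$. If $p$ is its field of slopes, this minimum is attained at $x_\ell=-M^{-1}p$, and
$$F(x)=\operatorname{val}(\ell)+\tfrac12\|x-x_\ell\|_M^2+\pi[(h-\ell)(x)].\tag{3}$$
Thus the gap $F^*-\operatorname{val}(\ell)$ is itself the value of a standard problem. It is enough to certify a fraction of that value and repeat.

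For $0<\gamma\le1$, a **$\gamma$-phase** takes a standard problem with $F^*\le1$ and returns a certificate of value at least $\gamma(F^*-\frac12)$.

**Proposition 1.**

*(a) Suppose a $\gamma$-phase is available, $F^*\le U$ and $0<\varepsilon\le U$. Then $O(\gamma^{-1}\log(4U/(\tau\varepsilon)))$ phases and additional rounds produce $x$ and $\ell$ with $F(x)-\operatorname{val}(\ell)\le\varepsilon$.*

*(b) Let $g_v(x)=\min_z\{h_v(z)+\frac12|x-z|^2\}$, and let $\Delta$ be the value of (2) with $h$ replaced by $g$. Then $\Delta\le F^*\le4\Delta$.*

*(c) There is a $(\tau/16)$-phase consisting of one local step.*

All proofs are in the Appendix. The envelope $g_v$ has a 1-Lipschitz gradient and satisfies $0\le g_v\le h_v$ and $|\nabla g_v|^2\le2g_v$.

### 3.3 Solve Graph Equilibrium Models via Two-Scale Cutting Planes

Part (c) alone gives a cost linear in $\kappa$. To improve it, put
$$\lambda=\sqrt\tau,\qquad R=R_\lambda,\qquad M'=\lambda\big((I-R)+\lambda I\big).$$
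The kernel $R$ is stochastic and reversible. The *fine* matrix $L+\lambda I$ and the *coarse* matrix $M'/\lambda$ both define standard problems with parameter $\sqrt\tau$. Diagonalizing $L$ gives
$$M'\preceq M,\qquad \|Ra\|_M^2+\lambda\|a-Ra\|^2\le\|a\|_{M'}^2.\tag{4}$$

The coarse problem proposes a field and a cost allowance for every node. The fine problem repairs that field. A node whose neighborhood costs too much to repair receives a cutting plane.

To make each cut count, we keep proposals central. For a polytope $Q\subseteq[-r,r]^d\times[0,2r]$ and the unit ball $\mathbb B\subset\mathbb R^{d+1}$, define
$$\beta_Q(z)=\min\{-\log\det(X/r):X\succ0,\ z+X\mathbb B\subseteq Q\}.$$
This function is closed and convex, and it is nonnegative by Hadamard's inequality. Given parameters $N$ and $\Theta$, set
$$K=128N,\qquad \delta=\frac1{20000N\Theta^2},\qquad r=\frac{3K}{\tau\pi_*},\qquad H=(d+1)\log\frac{2r^2}{\delta}.$$

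**Algorithm 1: the two-scale phase.**

*Input:* a standard problem with $F^*\le1$, and its envelopes $g_v$.

1. Set $Q_v=[-r,r]^d\times[0,2r]$ and $\mu_v=\delta/H$ at every node.
2. For $j=1,\dots,N$:
   - **Coarse solve.** Find $(a,t)$ within $\delta$ of the minimum of
   $$\Psi(a,t)=\tfrac K2\|a\|_{M'}^2+\sum_v\pi_v\big(t_v+\mu_v\beta_{Q_v}(a_v,t_v)\big).$$
   - **Fine solve.** Put $c=Ra$. Find affine $\ell^j_v\le g_v$, with slopes $p$, such that $e=-(L+\lambda I)^{-1}p$ satisfies $\pi[(g-\ell^j)(c+e)]\le\delta$.
   - **Cuts.** Compute $\phi=R[g(c+e)-p\cdot e]$ and $k_v^j(z)=\frac12\phi_v-\lambda e_v\cdot(z-a_v)$.
   - **Update.** Call $v$ *bad* if $\phi_v\ge2t_v$. At each bad node, store $k_v^j$, intersect $Q_v$ with the epigraph of $k_v^j$, and multiply $\mu_v$ by $1+1/(36H)$.
3. Let $\hat g_v$ be the maximum of zero and the cuts stored at $v$. Find weights $\theta_v^j\ge0$ on the stored cuts, with $\sum_j\theta_v^j\le1$, such that replacing $\hat g$ by $\sum_j\theta^jk^j$ lowers $\min_z\{\frac K2\|z\|_{M'}^2+\pi[\hat g(z)]\}$ by at most $\delta$.
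4. Return $\frac1{2K}\sum_j(R\theta^j)\ell^j$.

We will show that each node is bad at most $36H^2$ times. There may still be bad nodes in every iteration, so no single iterate need be a good solution. The following notion overcomes this, and is used only in the analysis.

Call $(N,\Theta)$ **$m$-admissible** if $\Theta^2\ge N$ and the following holds. Let $C_v\subseteq\mathbb R^d$ be closed convex sets. Let $y^1,\dots,y^N$ be fields such that, at each node, $y_v^j\notin C_v$ for at most $m$ indices $j$. Then some field $y$ satisfies
$$y_v\in C_v\ \text{ for all }v,\qquad \|y\|_M\le\Theta\max_j\|y^j\|_M.$$

**Proposition 2 (gluing).** *The pair $(N,\Theta)$ is $m$-admissible in each of these cases.*

*(a) $N>m(d+1)^s$ and $\Theta=8sdN^{3/2}\tau^{-1/(2s)}$, for an integer $s\ge1$.*

*(b) $N>m2^d$ and $\Theta=c_d\sqrt N$, where $c_d\ge1$ depends only on $d$.*

**Proposition 3.** *If $(N,\Theta)$ is $\lceil72H^2\rceil$-admissible, Algorithm 1 is a $\gamma$-phase with $\gamma=1/(1600K\Theta^2)$. It uses $O(N)$ rounds and $2N+1$ solves of standard problems with kernel $P$ or $R$ and parameter $\sqrt\tau$. For each solve, the logarithm in Proposition 1(a) is $O(H)$.*

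### 3.4 Propagations and Depth When Using the Solver

Applying Proposition 3 recursively gives the main result.

**Theorem 1.** *There are an absolute constant $C$ and constants $C_d$ such that the following holds with*
$$T=\min\Big\{\exp\big(C\sqrt{\log\kappa\,\log(2d\Lambda)}\big),\ (C_d\Lambda)^{C\log\log\kappa}\Big\}.$$
*For every instance of (1) and every $0<\varepsilon<1$, a deterministic algorithm uses $O(T\log(2/\varepsilon))$ rounds and returns $\mathbf Z$ with*
$$G(\mathbf Z)-G(\mathbf Z^*)\le\tfrac12\varepsilon^2\|\mathbf B\|_F^2,\qquad \|\mathbf Z-\mathbf Z^*\|_F\le\varepsilon\|\mathbf B\|_F.$$
*Every propagation is a matrix $R_\nu$ of the original graph, with $\kappa^{-2}\le\nu\le1$.*

In particular, $T\le\kappa^\alpha(2d\Lambda)^{O(1/\alpha)}$ for every $0<\alpha\le1$. The propagation matrices do not depend on the features or on which units are active. They can also be applied approximately.

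**Corollary 1.** *After enlarging the constants, the guarantee of Theorem 1 can be obtained by a randomized algorithm with $O(T\log(2/\varepsilon))$ local steps. With high probability, its remaining computation has depth $T\operatorname{poly}(\Lambda,\log(2/\varepsilon))$ and work $d|E|\,T\operatorname{poly}(\Lambda,\log(2/\varepsilon))$.*

If $\kappa$, $1/\pi_*$ and $1/\varepsilon$ are polynomial in $n$, and $d=n^{o(1)}$, the depth is $n^{o(1)}$ and the work is $|E|\,n^{o(1)}$.

## 4 CONCLUSIONS

At subpolynomial width, a nonlinear graph equilibrium with arbitrary channel mixing costs only a subpolynomial number of linear propagations. The same proof applies to any strongly convex sum of node functions and a Laplacian quadratic form.

The result is asymptotic. Its constants are large, we report no experiments, and it gives no gain when $\kappa$ is bounded. The proof needs an undirected graph and a convex energy. Some dependence on $d$ is to be expected from the communication lower bounds in unbounded dimension of Arjevani & Shamir (2015). Whether $\operatorname{poly}(d,\Lambda)$ rounds suffice remains open.

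## REFERENCES

Anonymous. Unbiased stochastic proximal solver for graph neural networks with equilibrium states. Double-blind submission.

Y. Arjevani and O. Shamir. Communication complexity of distributed convex learning and optimization. *NeurIPS*, 2015.

K. Banihashem, M. Hajiaghayi, M. JafariRaviz, S. Lattanzi, and D. Mittal. Efficient dynamic algorithms for graph neural networks with non-linear propagation. arXiv:2609.32929, 2026.

L. Chen, R. Peng, and D. Wang. 2-norm flow diffusion in near-linear time. *FOCS*, 2021.

K. L. Clarkson. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.

S. Dong, H. Jiang, Y. T. Lee, S. Padmanabhan, and G. Ye. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. *NeurIPS*, 2022.

C. Fefferman and P. Shvartsman. Sharp finiteness principles for Lipschitz selections. *Geometric and Functional Analysis*, 2018.

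P. Giselsson and S. Boyd. Linear convergence and metric selection for Douglas–Rachford splitting and ADMM. *IEEE Transactions on Automatic Control*, 2017.

F. Gu, H. Chang, W. Zhu, S. Sojoudi, and L. El Ghaoui. Implicit graph neural networks. *NeurIPS*, 2020.

J. Klicpera, A. Bojchevski, and S. Günnemann. Predict then propagate: Graph neural networks meet personalized PageRank. *ICLR*, 2019.

C.-H. Liu, A. Sidford, and T.-W. Tu. Near-optimal parallel M-matrix scaling. arXiv:2610.22302, 2026.

Y. Nesterov and A. Nemirovskii. *Interior-Point Polynomial Algorithms in Convex Programming*. SIAM, 1994.

R. Peng and D. A. Spielman. An efficient parallel solver for SDD linear systems. *STOC*, 2014.

S. P. Tarasov, L. G. Khachiyan, and I. I. Erlikh. The method of inscribed ellipsoids. *Soviet Mathematics Doklady*, 1988.

A. Vladu. Breaking the barrier of self-concordant barriers: Faster interior point methods for M-matrices. arXiv:2504.20619, 2025.

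L. Xiao and T. Zhang. A proximal stochastic gradient method with progressive variance reduction. *SIAM Journal on Optimization*, 2014.

Y. Yang et al. Graph neural networks inspired by classical iterative algorithms. *ICML*, 2021.

## A PROOFS FOR PROPOSITION 1

**(a)** Start with $\ell=0$. Given a certificate with gap at most $U$, apply the phase to
$$h'_v(z)=U^{-1}(h_v-\ell_v)(x_{\ell,v}+\sqrt U z).$$
By (3), the value $\rho$ of this problem is the gap divided by $U$, so $\rho\le1$. If the phase returns $\ell'$, then $\ell+U\ell'((\cdot-x_\ell)/\sqrt U)$ is a certificate of value $\operatorname{val}(\ell)+U\operatorname{val}(\ell')$. Its gap is at most
$$U\big(\rho-\gamma(\rho-\tfrac12)\big)\le(1-\gamma/2)U.$$

Update $U$ and repeat until $U\le\tau\varepsilon/4$. By (3), the minimizer $x^*$ then satisfies $\|x_\ell-x^*\|^2\le2U/\tau$. Since $M\preceq3I$, the proximal gradient step $x=\operatorname{prox}_{h/3}(x_\ell+p/3)$ gives $F(x)\le F^*+\frac32\|x_\ell-x^*\|^2$. Hence $F(x)-\operatorname{val}(\ell)\le4U/\tau\le\varepsilon$.

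**(b)** The first inequality follows from $g\le h$. For the second, let $z_v$ attain the minimum defining $g_v(x_v)$, and use
$$\|z\|_M^2\le(\|x\|_M+\sqrt3\|x-z\|)^2\le4(\|x\|_M^2+\|x-z\|^2).$$

**(c)** Return $\tau/2$ times the tangent of $g$ at zero. This is a certificate because $g\ge0$. Its value is at least
$$\tfrac\tau2\pi[g(0)]-\tfrac\tau8\|\nabla g(0)\|^2\ge\tfrac\tau4\pi[g(0)]\ge\tfrac\tau4\Delta\ge\tfrac\tau{16}F^*.\qquad\square$$

## B PROOFS FOR PROPOSITION 2

By scaling, assume $\max_j\|y^j\|_M=1$. The case of zero fields is trivial.

**(a)** For a configuration $u=(u^1,\dots,u^N)\in(\mathbb R^d)^N$, put $|u|_\infty=\max_j|u^j|$ and
$$\mathcal T_b(u)=\bigcap_{|J|\ge N-b}\operatorname{conv}\{u^j:j\in J\}.$$
If $N>(d+1)b$, any $d+1$ of these index sets meet. Helly's theorem then shows that $\mathcal T_b(u)$ is nonempty. Moreover,
$$x\in\mathcal T_{(d+1)b}(u)\quad\Longrightarrow\quad\operatorname{dist}(x,\mathcal T_b(u'))\le|u-u'|_\infty.\tag{5}$$
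To see this, take $d+1$ index sets of size at least $N-b$. The point $x$ is a convex combination of the $u^j$ indexed by their intersection. The same combination of the $u'^j$ lies in all $d+1$ hulls and in the ball of radius $|u-u'|_\infty$ about $x$. Apply Helly's theorem to the hulls intersected with that ball.

*A Lipschitz center.* Put $q=\tau^{-1/(2s)}$, $\epsilon_i=q^{-i}$ and $b_i=m(d+1)^{s-i}$. Let $\xi$ have $Nd$ independent coordinates uniform on $[-d^{-1/2},d^{-1/2}]$, so that $|\xi|_\infty\le1$. For $|u|_\infty\le1$, define
$$A_0(u)=0,\qquad A_i(u)=\mathbb E\,\operatorname{Proj}_{\mathcal T_{b_i}(u+\epsilon_i\xi)}\big(A_{i-1}(u)\big)\quad(1\le i\le s).$$

Each projection at stage $i$ moves its argument by at most $2\epsilon_{i-1}$. For $i=1$, the target set lies in the ball of radius two. For $i>1$, the argument is an average of points in sets $\mathcal T_{b_{i-1}}(u+\epsilon_{i-1}\xi')$. The claim then follows from (5) and the convexity of the distance to a convex set.

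The laws of $u+\epsilon_i\xi$ and $u'+\epsilon_i\xi$ have total variation distance at most $Nd|u-u'|_\infty/(2\epsilon_i)$. Couple them optimally. When they agree, the two projections differ by at most $|A_{i-1}(u)-A_{i-1}(u')|$, because projection is nonexpansive. Otherwise they differ by at most $4\epsilon_{i-1}$ more. Therefore
$$\operatorname{Lip}(A_i)\le\operatorname{Lip}(A_{i-1})+2Ndq.$$

By construction $|A_s(u)|\le2$. Also, $A_s(u)$ is within $\epsilon_s=\sqrt\tau$ of $\operatorname{conv}\{u^j:j\in J\}$ whenever $|J|\ge N-m$. The homogeneous extension $A(u)=|u|_\infty A_s(u/|u|_\infty)$, with $A(0)=0$, has Lipschitz constant at most $4sNdq+2$.

*Gluing.* Put $z_v=A(y_v^1,\dots,y_v^N)$. Applying the Lipschitz bound on every edge and at every node gives
$$\|z\|_M^2\le(4sNdq+2)^2\sum_j\|y^j\|_M^2\le(4sNdq+2)^2N.$$
Let $y_v$ be the projection of $z_v$ onto $C_v$. Then $|y_v-z_v|\le\sqrt\tau\max_j|y_v^j|$, so
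$$\|y-z\|_M^2\le3\tau\sum_j\|y^j\|^2\le3N.$$
Thus $\|y\|_M\le8sdN^{3/2}q$.

**(b)** We use the following theorem of Fefferman & Shvartsman (2018). Assign a nonempty compact convex subset of $\mathbb R^d$ to each point of a pseudometric space. If every subspace with at most $2^d$ points admits a 1-Lipschitz selection, then the whole space admits a $c_d$-Lipschitz selection.

Give the nodes the pseudometric $\max_j|y_u^j-y_v^j|$ and the sets $\operatorname{conv}\{y_v^j:y_v^j\in C_v\}$. Since $N>m2^d$, any $2^d$ nodes share a feasible index $j$, and $y^j$ is a 1-Lipschitz selection on them. The resulting global selection satisfies $\mathcal E(y)\le c_d^2\sum_j\mathcal E(y^j)$ and $|y_v|\le\max_j|y_v^j|$. Hence $\|y\|_M^2\le c_d^2N$. $\square$

## C PROOFS FOR PROPOSITION 3

We first prove two lemmas. Some constants have slack, which Appendix E uses.

**Lemma 1.** *Fix an iteration of Algorithm 1 and omit its index. Let $0\le\theta\le1$ be a function on the nodes. Put $w=R\theta$, $\chi=\min\{1,2w\}$ and $S=\pi[\theta\phi]$. Then*
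$$\pi[w\,g(c+e)]\le S,\qquad\|\chi e\|_M^2\le53S,\tag{6}$$
*and every field $z$ satisfies*
$$\pi[\theta k(z)]\le\pi[w\ell(z)]+2\delta+16\big(\|z\|_M^2+\|a\|_{M'}^2\big).\tag{7}$$

*Proof.* Let $\Gamma_u=\frac12\sum_vP_{uv}|e_u-e_v|^2$. Pointwise,
$$-p\cdot e=e\cdot(L+\lambda I)e=\Gamma+\tfrac\lambda2|e|^2+\tfrac12(L+\lambda I)|e|^2.$$
Since $R$ is self-adjoint and $R(L+\lambda I)=\lambda I$,
$$S=\pi\big[w\big(g(c+e)+\Gamma+\tfrac\lambda2|e|^2\big)\big]+\tfrac\lambda2\pi[\theta|e|^2].\tag{8}$$
All terms are nonnegative, which proves the first part of (6).

On an ordered pair $(u,v)$, write $\nabla w=w_u-w_v$ and $\bar w=(w_u+w_v)/2$, and likewise for fields. Use the norm $\|\zeta\|_E^2=\frac12\sum_{u,v}\pi_uP_{uv}|\zeta_{uv}|^2$. As $0\le w\le1$, we have $\|\bar w\nabla e\|_E^2\le\pi[w\Gamma]\le S$.

Next, sum the identity
$$|w_ue_u-w_ve_v|^2=w_uw_v|e_u-e_v|^2+(w_u-w_v)(w_u|e_u|^2-w_v|e_v|^2).$$
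Because $Lw=\lambda(\theta-w)\le\lambda\theta$, this gives
$$\mathcal E(we)\le\pi[w\Gamma]+\lambda\pi[\theta|e|^2]\le2S.$$
The product rule $\nabla(we)=\bar w\nabla e+\bar e\nabla w$ now yields $\|\bar e\nabla w\|_E\le\frac52\sqrt S$.

Since $\bar\chi\le2\bar w$ and $|\nabla\chi|\le2|\nabla w|$, the product rule also gives $\mathcal E(\chi e)\le49S$. Finally, $\tau\|\chi e\|^2\le2\lambda\pi[w|e|^2]\le4S$. This proves (6).

For (7), the accuracy of the fine solve gives $\pi[w\ell(z)]\ge S-\delta+\langle wp,z-c\rangle$. Therefore
$$\pi[\theta k(z)]-\pi[w\ell(z)]\le\delta-\tfrac S2-\langle wp+\lambda\theta e,z-c\rangle+\lambda\langle\theta e,a-c\rangle.$$
We have $wp+\lambda\theta e=eLw-wLe$, whose value at $u$ is $\sum_vP_{uv}(\bar e\nabla w-\bar w\nabla e)$. The summand in parentheses is antisymmetric in $(u,v)$. Hence the first inner product has absolute value at most $\frac72\sqrt{S\,\mathcal E(z-c)}$. By (8), the last term is at most $\sqrt{2S\lambda}\,\|a-c\|$. Their sum is at most
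$$\tfrac S2+\tfrac{53}4\big(\mathcal E(z)+\mathcal E(c)+\lambda\|a-c\|^2\big).$$
By (4), this proves (7), even with $\delta$ and $14$ in place of $2\delta$ and $16$. $\square$

**Lemma 2.** *If $Q'\subseteq Q$ and $z_0\notin\operatorname{int}Q'$, then for every $z_1$,*
$$2\beta_Q\big(\tfrac{z_0+z_1}2\big)\le\beta_Q(z_0)+\beta_{Q'}(z_1)-\tfrac19.$$

*Proof.* Assume the right side is finite, and take the two optimal ellipsoids. An affine change of coordinates preserves midpoints and volume ratios. So we may assume that the ellipsoids at $z_0$ and $z_1$ are $-u+X\mathbb B$ and $u+\mathbb B$, with $X\succ0$. The hypothesis gives $|u|\ge\frac12$.

The support function $\sigma$ of $Q$ satisfies
$$\sigma(\omega)+u\cdot\omega\ge|X\omega|,\qquad \sigma(\omega)-u\cdot\omega\ge|\omega|.$$
Adding shows that $Q\supseteq\frac12(I+X)\mathbb B$. Multiplying gives $\sigma(\omega)^2\ge\omega^\top(X+uu^\top)\omega$, so $Q\supseteq(X+uu^\top)^{1/2}\mathbb B$.

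If $\|X\|_2\ge2$, then $\det(\frac12(I+X))^2\ge\frac98\det X$. Otherwise,
$$\det(X+uu^\top)=(1+u^\top X^{-1}u)\det X\ge\tfrac98\det X.$$
Both cases suffice, since $\log\frac98>\frac19$. $\square$

We now prove the proposition. Superscript $j$ on $Q$, $\mu$ and $\hat g$ refers to the state before iteration $j$, for $1\le j\le N+1$. Let $V_j$ be the minimum of the corresponding objective $\Psi_j$, and put $V_0=0$. The sequence $V_j$ is nondecreasing. Define also
$$\Omega_j=\min_z\big\{\tfrac K2\|z\|_{M'}^2+\pi[\hat g^j(z)]\big\}.$$

**Step 1: cuts pay for the growth of the weights.** Evaluate $\Psi_j$ at the midpoint of $(a^j,t^j)$ and an arbitrary pair $(a,t)$. Use Lemma 2 at bad nodes, convexity elsewhere, and $\mu^j\le\mu^{j+1}$. This gives
$$2V_j\le V_j+\delta+\Psi_{j+1}(a,t)-\tfrac19\pi[\mu^j\mathbf 1_{\rm bad}].$$
Thus $V_{j+1}\ge V_j-\delta+4H\pi[\mu^{j+1}-\mu^j]$. Summing,
$$H\pi[\mu^j]\le\tfrac14V_j+2N\delta.\tag{9}$$

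**Step 2: coarse cuts give fine certificates.** Take nonnegative weights $\theta^1,\dots,\theta^{j-1}$ whose sum is at most one at every node. Put $\bar\ell=\sum_{i<j}(R\theta^i)\ell^i$. Since $R$ is stochastic and $g\ge0$, we have $\bar\ell\le g$.

For $i<j$ we have $\|a^i\|_{M'}^2\le2(V_{j-1}+\delta)/K$. Summing (7) and using $K=128N$ gives, for every $z$,
$$\tfrac K2\|z\|_{M'}^2+\sum_{i<j}\pi[\theta^ik^i(z)]\le\tfrac{5K}8\|z\|_M^2+\pi[\bar\ell(z)]+\tfrac14V_{j-1}+3N\delta.\tag{10}$$

**Step 3: the coarse values stay bounded.** We show by induction that
$$V_j\le4K,\qquad \Omega_j\ge\tfrac34V_j-3N\delta.\tag{11}$$
Let $x^*$ attain the value $\Delta\le1$ of Proposition 1(b). Apply (10) at $x^*$, with weights selecting the largest positive stored cut at each node. The induction hypothesis yields
$$\Omega_j\le\tfrac94K+3N\delta\le3K.$$
A minimizer $z$ for $\Omega_j$ therefore satisfies $|z_v|\le r/2$ and $\hat g_v^j(z_v)\le r$.

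We next bound the slopes of the stored cuts. In each earlier iteration, $\|a\|_{M'}^2\le9$, so $\|c\|_M^2\le18$. Smoothness and nonnegativity of $g$ give
$$\pi[g(c)]\le2\pi[g(x^*)]+\|c-x^*\|^2\le34/\tau.\tag{12}$$
The field $e$ is a $\delta$-minimizer of $\frac12\|e\|_{L+\lambda I}^2+\pi[g(c+e)]$. Hence $\frac\lambda2\|e\|^2\le35/\tau$, and every stored slope has norm at most $r/2$.

It follows that $Q_v^j$ contains the ball of radius $\delta/(2r)$ centered at $(z_v,\hat g_v^j(z_v)+\delta)$. The barrier there is at most $H$. By (9), $V_j$ is finite and
$$V_j\le\Omega_j+\delta+H\pi[\mu^j]\le\Omega_j+\tfrac14V_j+3N\delta.$$
This proves the second part of (11). It also gives $V_j\le3K+8N\delta\le4K$.

**Step 4: every node is rarely bad.** Suppose $v$ is bad $m_v$ times. By (9) and (11),
$$\big(1+\tfrac1{36H}\big)^{m_v}\le\frac{2K}{\pi_*\delta}\le\exp(H/2).$$
Therefore $m_v\le36H^2$.

**Step 5: the value of the output.** Write $V=V_{N+1}$. For the weights chosen in line 3 of the algorithm, the left side of (10) is at least $\Omega_{N+1}-\delta$. With (11), this gives
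$$K\|z\|_M^2+\pi[\bar\ell(z)]\ge\tfrac12V-7N\delta\quad\text{for all }z.$$
The output $\bar\ell/(2K)$ lies below $g\le h$, so it is a certificate. Its value satisfies
$$\operatorname{val}\big(\bar\ell/(2K)\big)\ge\frac{V-14N\delta}{4K}\ge\frac{V-15N\delta}{4K}.\tag{13}$$

**Step 6: gluing the iterates.** Now let $\theta^j$ indicate the nodes that are not bad in iteration $j$. Define $w^j$, $\chi^j$ and $S_j$ as in Lemma 1. Then $S_j\le2\pi[t^j]+\delta\le3(V+\delta)$. By (4) and (6), the fields $y^j=c^j+\chi^je^j$ satisfy
$$\|y^j\|_M\le13\sqrt{V+\delta}.$$

Define
$$\psi_v=2\sum_jw_v^j\,g_v(c_v^j+e_v^j),\qquad C_v=\{z:g_v(z)\le\psi_v\}.$$
By (6), $\pi[\psi]\le6N(V+\delta)$.

Step 4 and the stochasticity of $R$ give $\sum_j(1-w_v^j)\le36H^2$. So $w_v^j\ge\frac12$ for all but $72H^2$ indices. For those indices $\chi_v^j=1$, and hence $y_v^j\in C_v$. Admissibility provides a field in all the sets $C_v$, which shows
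$$F^*\le4\Delta\le4\big(\tfrac{169}2\Theta^2+6N\big)(V+\delta)\le400\Theta^2(V+\delta).$$
Together with (13) and the choice of $\delta$,
$$\operatorname{val}\big(\bar\ell/(2K)\big)\ge\frac{F^*-6400N\delta\Theta^2}{1600K\Theta^2}\ge\frac{F^*-\frac12}{1600K\Theta^2}.$$

**Step 7: the subproblems.** In the coarse solve, minimize over each $t_v$ and divide by $K\lambda$. The result is a standard problem with kernel $R$ and parameter $\lambda$. Its value is bounded by (11).

The fine solve has kernel $P$, parameter $\lambda$ and node functions $g_v(c_v+\cdot)$. Its value is bounded by (12). A certificate with gap $\eta$ puts $e$ within $\sqrt{2\eta/\lambda}$ of the minimizer. The objective is 4-smooth, so $\pi[(g-\ell)(c+e)]\le\eta+4\eta/\lambda$. Thus $\eta=\lambda\delta/5$ suffices.

Line 3 of the algorithm is one more standard problem with kernel $R$. By linear programming duality, an affine minorant of $\hat g_v$ lies below a convex combination of zero and the stored cuts. One local step finds these weights.

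All value bounds and inverse accuracies are polynomial in $r/\delta$, so their logarithms are $O(H)$. $\square$

## D PROOFS FOR THEOREM 1

**Reduction to standard form.** If $\mathbf B=0$, return zero. Otherwise let $b_v$ be the rows of $\mathbf B$, put $\tau=1/\kappa$, and define
$$h_v(x)=\frac1{\pi_v}\min\Big\{\tfrac12|z-b_v|^2+\tfrac12|b_v|^2+f_v(z)-\tfrac\tau2|\mathbf W^\top z|^2:\ \mathbf W^\top z=\sqrt{\pi_v}\,x\Big\}.$$
The expression in braces is nonnegative and strongly convex, because $\tau\|\mathbf W\|_2^2\le\frac12$. So $h_v$ is nonnegative, closed, proper and convex. Its proximal map is a local step.

If $x_v=\mathbf W^\top z_v/\sqrt{\pi_v}$, then $\mathcal E(x)$ equals the trace in (1). Choosing each $z_v$ to attain the minimum above gives
$$F(x)=G(\mathbf Z)+\tfrac12\|\mathbf B\|_F^2,\qquad F^*=G(\mathbf Z^*)+\tfrac12\|\mathbf B\|_F^2\le\|\mathbf B\|_F^2.$$
By Proposition 1(a), $O(\log(\kappa/\varepsilon))$ halvings of the gap bound give the stated objective error. The distance bound follows because $G$ is 1-strongly convex.

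**The recursion uses only permitted operations.** A resolvent of the coarse kernel is
$$\nu\big((I-R_\lambda)+\nu I\big)^{-1}=\frac\nu{1+\nu}I+\frac1{1+\nu}R_{\nu\lambda/(1+\nu)}.\tag{14}$$
By induction, every resolvent in the recursion costs one propagation on the original graph. At recursion depth $i$, the parameter of that propagation is at least $2^{-i}/\kappa$. We recurse only while the current $\tau$ is below $\frac12$, so $2^i\le2\log_2\kappa\le\kappa$.

Each node function in the recursion comes from an original $h_v$, a barrier model or a maximum of cuts. It is obtained by translating, scaling, subtracting affine functions and taking Moreau envelopes. Each of these operations reduces a proximal evaluation, including its value, to one for the underlying function. A model contains at most $36H^2$ cuts, so these evaluations are local steps.

**The recurrence.** Let $T(\tau)$ bound the number of rounds needed to halve the gap bound at parameter $\tau$. Proposition 1 gives $T(\tau)=O(1/\tau)$. Under Proposition 3, a halving takes $O(N\Theta^2)$ phases. Each phase makes $O(N)$ solves, and each solve needs $O(H)$ halvings. Our choices below have $H\le N$, so
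$$T(\tau)\le O(N^3\Theta^2)\,T(\sqrt\tau).\tag{15}$$

*Arbitrary width.* Use Proposition 2(a) with $N=\lceil C_0(d+1)^{s+2}s^2\Lambda^2\rceil$. Then
$$H=O\big(d(\Lambda+\log N)\big)=O(ds\Lambda\log C_0).$$
Hence $N>\lceil72H^2\rceil(d+1)^s$ for a sufficiently large absolute constant $C_0$.

Put $X=\log(1/\tau)$ and $Y=\log(2d\Lambda)$. The logarithm of the factor in (15) is $O(sY+X/s)$. While $X>Y$, choose $s=\lceil\sqrt{X/Y}\rceil$, which makes it $O(\sqrt{XY})$. Each recursive step halves $X$, so these terms sum to $O(\sqrt{Y\log\kappa})$. Once $X\le Y$, use $T(\tau)=O(\exp X)$ and $X\le\sqrt{XY}$. This proves the first bound.

*Fixed width.* Use Proposition 2(b) with $N=\lceil C'_d\Lambda^2\rceil$. For large enough $C'_d$, we have $N>2^d\lceil72H^2\rceil$. The factor in (15) is then $O_d(\Lambda^8)$. After $\lceil\log_2\log_2\kappa\rceil$ levels, $\tau\ge\frac12$. This proves the second bound.

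In both cases the remaining factor $\log\kappa$ is absorbed by enlarging $C$. $\square$

## E PROOFS FOR COROLLARY 1

We use the solver of Peng & Spielman (2014). It applies to a positive definite, symmetric diagonally dominant $n\times n$ matrix with $m$ nonzeros and condition number $\kappa'$. It achieves relative error $\zeta$ in depth $\operatorname{polylog}(n\kappa')\log(1/\zeta)$, with work $m$ times such a factor. A failed randomized run can be detected from its residual and repeated.

The matrices $\operatorname{diag}(\pi)(L+\nu I)$ are of this kind, with $\kappa'\le3\kappa^2/\pi_*$. By (14), we can therefore apply any resolvent in the recursion to a field $x$ with error at most $\zeta\|x\|$. We check the five places where such errors enter.

1. **Centering a phase.** By (3), the square root of the gap changes by at most $\|o\|_M$ when the center $x_\ell$ is displaced by $o$. Ensure $\|o\|_M\le\omega=\gamma\sqrt U/20$, and run the phase with bound $(\sqrt U+\omega)^2$. The new gap is at most
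$$\big(\sqrt{1-\gamma/2}\,(\sqrt U+\omega)+\omega\big)^2\le(1-\gamma/8)U.$$
2. **The final proximal step.** An error $o$ in its argument adds at most $\frac32\|o\|^2$ to the bound on $F(x)$.
3. **Computing $c$.** The analysis uses $c=Ra$ only through (4). Every later inequality remains valid if the right side of the second inequality in (4) is multiplied by $1.01$.
4. **Computing cuts.** Keep the exact $e$ and $\phi$ in the analysis. Let the algorithm use approximations with $|\tilde\phi_v-\phi_v|\le\delta$ and $\lambda|\tilde e_v-e_v|\le\tau\delta$. The left side of (7) grows by at most $\delta+\tau\|z\|^2+\tau\|a\|^2$, which is within its slack. Stored slopes remain at most $r$, as the ball in Step 3 requires. Nodes that are not bad satisfy $\phi_v\le2t_v+\delta$, as Step 6 requires.
5. **Computing the output weights.** Use nonnegative lower approximations to $R\theta^j$, so that the output remains a certificate. A loss of $\delta/(4K)$ in its value is within the slack of (13).

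By Step 3 of Appendix C, all inputs and affine coefficients in items 3–5 are polynomially bounded in $r/\delta$. So $\log(1/\zeta)=O(\log(r/\delta))$ suffices there. In items 1–2, $\|x_\ell\|_M\le3\sqrt{U_0}$, where $U_0$ is the initial gap bound of that solve. For target error $\eta$, it therefore suffices to take $\log(1/\zeta)=O(\log(4U_0/(\gamma\tau\eta)))$.

These changes cost a constant factor in (15) and a factor $\operatorname{poly}(\Lambda,\log(2/\varepsilon))$ per propagation. Each propagation consists of at most $d$ scalar solves, which run in parallel. $\square$
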